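# Recovering the path of a wandering bump from one snapshot of its synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** When noise moves a bump of neural activity, short term plasticity records a motion-blurred image of it. We ask whether the blur can be undone. We consider a one-dimensional excitatory/inhibitory neural field with Heaviside firing rates and spatially smooth noise. One population carries a single bump with nondegenerate, noisy edges, and its synapses start from rest or from another smooth profile. The ratio of its facilitation and depression time constants lies outside an explicit interval around one. We prove that the facilitation and depression profiles at a single instant almost surely determine the duration of the trial and the position of both edges at every earlier time. The reconstruction uses only the synaptic parameters, and needs no knowledge of the connectivity or the noise. Samples with spacing and error $\delta$ give the path to within $O((\log 1/\delta)^{-c})$ for an absolute constant $c>0$. If the edges have a known constant diffusivity, facilitation alone suffices. The result rests on a deterministic inversion theorem for rough edge paths. That theorem fails for smooth paths, and it fails for facilitation alone when the diffusivity is unknown and variable.

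**Key words.** neural fields, short term plasticity, bump attractor, inverse problems, local time, quadratic variation

**AMS subject classifications.** 92C20, 60J55, 60H15, 35R30

## 1. Introduction

A remembered location can be held in cortex as a localized bump of persistent activity. Fluctuations displace the bump during the delay period, and the displacement predicts the subject's error [22]. Neural field models account for this through translation symmetry, which leaves the position of a bump free to diffuse [2, 10].

Active neurons also alter their outgoing synapses. Facilitation and depression [20] outlast the activity that caused them, so they have been proposed as a silent store for working memory [12] and as a source of bias between trials [3, 9]. In these accounts the synapses retain roughly where the bump has been. They also change how quickly it wanders [16].

Cihak and Kilpatrick [5] studied both processes in a stochastic field with separate excitatory (E) and inhibitory (I) populations. They observed that a plasticity profile resembles a long exposure photograph of the moving bump, and they approximated it by a Gaussian blur of a step. Their analogy suggests an inverse problem. *How much of the bump's motion can be read from one such photograph?*

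One would expect most of it to be lost. Each site holds two numbers, although an edge of the bump crosses it infinitely often. Moreover, the occupation density of a Brownian path does not determine the path. The randomness that remains is described by the Brownian burglar [1, 21] and its recent extensions [7].

We show that, under the assumptions of section 2, nothing is lost. The mechanism is easiest to see for one Brownian edge with local time $L$ and linear kinetics. Up to sign and scale, the slope of the profile at time $0$ is
$$\ell_1(x),\qquad\text{where}\quad \ell_k(x)=\int_{-T}^0e^{kt}\,L(dt,x).$$
The quadratic covariation of $\ell_j$ and $\ell_k$ *in the space variable* is $4\ell_{j+k}\,dx$. Thus $\ell_1$ yields $\ell_2$, then $\ell_3$ and $\ell_4$, and so on. These are all the moments of the visiting times at each site, and they identify the path.

In the neural field the kinetics saturate, so the weight given to a visit depends on all other visits, including later ones. Two edges write on the same sites. Their diffusivities are random and unobserved, and a change in diffusivity can imitate the passage of time. We handle the first two difficulties with a covariation formula that holds simultaneously for all Hölder weights. We handle the third by showing that facilitation and depression together form a clock from which the diffusivity cancels.

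Several ingredients have precedents. The spatial quadratic variation of unweighted local time is due to Bouleau and Yor [4] and Perkins [13]. Reading a hidden signal from the quadratic variation of an observation is familiar in filtering [6]. Our clock uses the Lie bracket identity for switching functions from planar control theory [17]. Occupation measures, including exponentially weighted ones, serve as state variables for path-dependent diffusions in [18, 19]. The closest recovery theorem we know is that of Zhao and Zhao [23], who show that the angular occupation measure of planar Brownian motion determines its spatial occupation measure. Here we recover a timed path from nonlinear data, without knowing the law of the motion, and with a stability estimate. We know of no earlier result of this kind for synaptic variables.

Section 2 gives the model and the results. Section 3 inverts the blur for deterministic rough paths and shows where inversion fails. Section 4 proves that the edges of a stochastic bump are almost surely rough.

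## 2. The Model

The trial starts at time $-T$, and the snapshot is taken at time $0$. For $n\in\{e,i\}$ and $x\in\mathbb R$, the model of [5] is
$$
\begin{aligned}
\tau_n\,du_n&=[-u_n+\mathcal W_{ne}-\mathcal W_{ni}]\,dt+\sqrt\epsilon\,\varsigma(u_n)\,dZ_n,\\
\tau_{qn}\,\partial_tq_n&=-q_n+\beta_n(q_{n0}-q_n)H(u_n-\theta_n),\\
\tau_{rn}\,\partial_tr_n&=1-r_n-\alpha_nr_n(1+q_n)H(u_n-\theta_n).
\end{aligned}\tag{2.1}
$$
Here $\mathcal W_{nn'}=w_{nn'}*[r_{n'}(1+q_{n'})H(u_{n'}-\theta_{n'})]$, the kernels are $w_{nn'}(x)=A_{nn'}e^{-|x|/\sigma_{nn'}}$, and $\epsilon>0$.

Each $Z_n$ is a Wiener field with a smooth stationary spatial covariance $\mathcal C_n$, where $\mathcal C_n(0)>0$. The function $\varsigma\ge0$ is continuous, and smooth where positive. This covers additive noise and the choice $\varsigma(u)=\sqrt{|u|}$ of [5]. We take as given an adapted solution with bounded plasticity variables.

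We observe one population and drop its index. Put $z=(q,r)$, $a=1/\tau_q$ and $b=1/\tau_r$, and assume $\beta,q_0>0$ and $\alpha\ge0$. While the active region is an interval $[X_t^-,X_t^+]$,
$$
\partial_tz=f(z)+\chi(x,t)\,g(z),\qquad \chi(x,t)=\mathbf 1[X^-_t\le x\le X^+_t],\tag{2.2}
$$
where
$$f=\big(-aq,\ b(1-r)\big),\qquad g=\big(a\beta(q_0-q),\ -b\alpha r(1+q)\big).$$
The rectangle $\mathcal K=[0,Q]\times[R,1]$ is invariant, where
$$Q=\frac{\beta q_0}{1+\beta},\qquad R=\frac1{1+\alpha(1+Q)}.$$
Our condition on the time constants is
$$
\alpha>0\quad\text{and}\quad \frac{\tau_q}{\tau_r}\notin\Big[R,\ 1+\beta+\frac Q{1+Q}\Big].\tag{2.3}
$$
For the parameters tabulated in [5], this interval lies inside $[0.9,1.03]$ while $\tau_q/\tau_r=5/3$. So (2.3) holds there whenever both forms of plasticity are present.

An initial profile $z^{\rm in}:\mathbb R\to\mathcal K$ is *smooth* if it has a Lipschitz derivative and equals the rest state $(0,1)$ outside a bounded set. A *history* consists of $T>0$, continuous edges $X^-<X^+$ on $[-T,0]$, and a smooth $z^{\rm in}$. Its *snapshot* is $z(\cdot,0)$, obtained by solving (2.2). We compare two histories by
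$$
\operatorname{dist}=|T-\tilde T|+\max_\pm\ \sup_{-\min(T,\tilde T)\le t\le0}|X^\pm_t-\tilde X_t^\pm|.
$$

Let $\zeta\in[-T,0]$ be a stopping time. The population carries a *regular bump up to $\zeta$* if, almost surely:

- **(B1)** $u$ is jointly continuous, and $u(\cdot,-T)$ has a locally Lipschitz derivative;
- **(B2)** for $t\le\zeta$ the active region is $[X_t^-,X_t^+]$, with $X^-<X^+$ continuous;
- **(B3)** $\varsigma(u(X^\pm_t,s))>0$ for $-T\le s\le t\le\zeta$;
- **(B4)** $\partial_xu(X^\pm_t,t)\ne0$ for $t\le\zeta$.

Condition (B3) is automatic for additive noise. For $\varsigma=\sqrt{|u|}$ and $\theta>0$, it says that the edges stay among sites whose input has remained positive. The derivative in (B4) exists by the proof of Lemma 4.1.

**Theorem 2.1.** *Assume (2.3). Suppose the observed population has a smooth initial plasticity profile and carries a regular bump up to $\zeta$. The following hold almost surely on $\{\zeta=0\}$.*

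1. *The duration $T$ and both paths $X^\pm$ on $[-T,0]$ are recovered from $z(\cdot,0)$ by a map that depends only on $\tau_q,\tau_r,\alpha,\beta,q_0$.*
2. *Given $\delta\in(0,\frac12]$ and the values of $z(\cdot,0)$ on $\delta\mathbb Z$, each with error at most $\delta$, a rule depending on the same five parameters returns a history within distance $C_\omega(\log1/\delta)^{-c}$ of the true one. Here $C_\omega<\infty$ is random and $c>0$ is absolute.*

The proof isolates the property of the edges that makes inversion possible. Let $\|\cdot\|$ be the sup norm plus the $\frac13$-Hölder seminorm on $[-T,0]$. For a pair $Y=(Y^-,Y^+)$ we take the larger of the two norms, and we multiply pairs componentwise. Then $\|YY'\|\le\|Y\|\,\|Y'\|$.

For functions of $x$, put $\Delta_jG=G((j+1)2^{-n})-G(j2^{-n})$ and
$$V_n(G,G')(x)=\sum_{j:\,(j+1)2^{-n}\le x}\Delta_jG\,\Delta_jG'.$$
Fix $\kappa=1/250$.

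**Definition 2.2.** A history is *$M$-rough* if there are *diffusivities* $v^\pm:[-T,0]\to[1/M,M]$ with the following properties.

- **(R1)** $1/M\le T\le M$ and $\|X^\pm\|,\|v^\pm\|\le M$. The profile $z^{\rm in}$ is at rest outside $[-M,M]$, and its derivative is $M$-Lipschitz.
- **(R2)** For each pair $Y$ with $\|Y\|<\infty$ there is a continuous function $\ell_Y$ such that, for all bounded measurable $\psi$,
$$\int\psi\,\ell_Y\,dx=\sum_\pm\int_{-T}^0\psi(X^\pm_t)\,Y^\pm_tv^\pm_t\,dt.$$
Moreover $|\ell_Y|\le M\sup|Y|$.
- **(R3)** For all such $Y$, all $n\ge0$ and all $x$,
$$\Big|V_n(\ell_Y,\ell_Y)(x)-4\int_{-\infty}^x\ell_{Y^2}\Big|\le M2^{-\kappa n}\|Y\|^2.$$

A history is *rough* if it is $M$-rough for some $M$. These classes increase with $M$.

**Theorem 2.3.** *Consider two $M$-rough histories with the same synaptic parameters, and let $\delta\in(0,\frac12]$. Suppose that either*

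- *(a) condition (2.3) holds and $\sup_x|z(x,0)-\tilde z(x,0)|\le\delta$; or*
- *(b) all four diffusivities equal one constant $v$, and $\sup_x|q(x,0)-\tilde q(x,0)|\le\delta$.*

*Then $\operatorname{dist}\le C(\log1/\delta)^{-c}$, where $c>0$ is absolute and $C$ depends only on $M$ and the synaptic parameters. In particular, identical data imply identical durations and edge paths.*

We call continuous adapted processes $X^-<X^+$ *Itô edges up to $\zeta$* if on $[-T,\zeta]$
$$dX^\pm=\mu^\pm dt+d\mathcal N^\pm,\qquad d\langle\mathcal N^\pm\rangle=v^\pm dt.$$
Here $\mathcal N^\pm$ are continuous local martingales with arbitrary correlation. Almost every path of $\mu^\pm$ is bounded, and almost every path of $v^\pm$ is positive and $\frac13$-Hölder.

**Theorem 2.4.** *Itô edges up to $\zeta$, together with any smooth initial profile, form a rough history with diffusivities $v^\pm$ almost surely on $\{\zeta=0\}$.*

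The interface equations of [5] freeze the gradient of $u$ at the edges. As long as their two edges stay apart, they define Itô edges with a common constant diffusivity. Case (b) therefore applies to that reduced model, with no condition on the time constants.

## 3. Deterministic Analysis

In sections 3.1–3.3 all histories are $M$-rough, and $C$ depends only on $M$ and the synaptic parameters. We recover in turn a measure carried by the path, the route of each edge, and the timing along that route.

### 3.1. The Synaptic Clock

Let $\Phi(t,x)$ be the propagator from time $t$ to time $0$ of the linearized equation $\dot\xi=(Df+\chi Dg)(z)\,\xi$. Define
$$F(t,x)=\Phi(t,x)\,g(z(x,t))\in\mathbb R^2.$$
This is the effect on the snapshot at $x$ of an extra instant of activity at time $t$. Set $m=F_2/F_1$ in case (a), and $m=F_1$ in case (b).

**Lemma 3.1.** *The functions $z,\Phi,F,m$ are bounded by $C$ and $C$-Lipschitz in $(t,x)$, and $F_1\ge1/C$. Moreover,*
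$$|m(t,x)-m(t',x)|\ge|t-t'|/C.\tag{3.1}$$
*With $O(t,x)=\int_t^0\chi(x,s)\,ds$, we have*
$$F_1(t,x)=a\beta\big(q_0-q(x,0)\big)-a^2\beta q_0\int_t^0e^{as-a\beta O(s,x)}\,ds.\tag{3.2}$$

*Proof.* By (R2), each edge spends time at most $M^2|J|$ in an interval $J$. Hence $\int|\chi(x,t)-\chi(x',t)|\,dt\le C|x-x'|$, and Gronwall's inequality gives the Lipschitz bounds.

The matrix $\Phi$ is lower triangular, with $\Phi_{11}=e^{at-a\beta O}$. So $F_1=\Phi_{11}\,a\beta(q_0-q)\ge1/C$.

When we differentiate $F$ in time, the terms containing $\chi$ cancel:
$$\partial_tF=\Phi\,[f,g],\qquad [f,g]=Dg\,f-Df\,g=\big(a^2\beta q_0,\ ab\alpha rq-b^2\alpha(1+q)\big).$$
The first component gives (3.2), and also (3.1) in case (b). In case (a),
$$\partial_tm=\frac{\det\Phi\,\det(g,[f,g])}{F_1^2},$$
and
$$
\det(g,[f,g])=a^2b\alpha\beta(q_0-q)(1+q)\Big[r\Big(\frac q{1+q}+\frac{q_0}{q_0-q}\Big)-\frac{\tau_q}{\tau_r}\Big].
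$$
On $\mathcal K$, the first term in the square bracket ranges over the interval in (2.3). Thus $\partial_tm$ has a fixed sign and $|\partial_tm|\ge1/C$. ∎

Define the $\mathbb R^2$-valued weights
$$Y^\pm_t=\mp F(t,X^\pm_t)/v^\pm_t.\tag{3.3}$$
Choose $B\ge1$, depending only on $M$ and the parameters, such that both components satisfy $\|Y_i\|\le B$ and $|Y_1|\ge1/B$. The sign of $Y_1$ identifies the edge. In case (a), the ratio $Y_2/Y_1$ equals $m$, whatever the diffusivity.

**Lemma 3.2.** *The snapshot is continuously differentiable, and*
$$\partial_xz(x,0)=\ell_Y(x)+\Phi(-T,x)\,\partial_xz^{\rm in}(x).$$

*Proof.* For $x<x'$, put $d(t)=z(x',t)-z(x,t)$, which is $O(x'-x)$. Then
$$\dot d=(Df+\chi Dg)\,d+\big(\chi(x',t)-\chi(x,t)\big)g,$$
with coefficients evaluated at $x$, up to an error whose time integral is $O((x'-x)^2)$. Also,
$$\chi(x',t)-\chi(x,t)=\mathbf 1[x<X^-_t\le x']-\mathbf 1[x\le X^+_t<x'].$$
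Where either indicator is nonzero, $F(t,x)=F(t,X_t^\pm)+O(x'-x)$ for the corresponding edge. Variation of constants now gives
$$d(0)=\Phi(-T,x)\,d(-T)+\int_x^{x'}\ell_Y+O((x'-x)^2).\tag{3.4}$$
Divide by $x'-x$ and pass to the limit. ∎

By Lemma 3.2 and (R3), $\partial_xq(\cdot,0)$ has positive quadratic variation on every interval swept by an edge. A single-trial profile is therefore not $C^2$ on any such interval. This fine structure is absent from the Gaussian approximation, and it is what we use.

### 3.2. Moments from Iterated Quadratic Variation

Let $\nu$ be the sum over both edges of the image of $v^\pm_tdt$ under $t\mapsto(X_t^\pm,Y_t^\pm)\in\mathbb R^3$. In case (b), discard the coordinate $Y_2$ here and below.

**Lemma 3.3.** *Under the hypotheses of Theorem 2.3, there is an absolute $c_0>0$ such that every bounded Lipschitz $\psi$ satisfies*
$$\Big|\int\psi\,d(\nu-\tilde\nu)\Big|\le C(\log1/\delta)^{-c_0}\big(\sup|\psi|+\operatorname{Lip}\psi\big).$$

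*Proof.* We may assume that $\delta$ is small. For a multi-index $\gamma$ with $|\gamma|\ge2$, put $G_\gamma=\ell_{Y^\gamma}$. For $|\gamma|=1$, let $G_\gamma$ be the corresponding component of $\partial_xz(\cdot,0)$, which differs from $\ell_{Y^\gamma}$ by a Lipschitz function. All these functions vanish outside $[-M,M]$.

Polarize (R3), and note that a Lipschitz function supported in $[-M,M]$ has $V_n=O(2^{-n})$. This gives
$$
\Big|V_n(G_\gamma,G_{\gamma'})(x)-4\int_{-\infty}^xG_{\gamma+\gamma'}\Big|\le CB^{|\gamma+\gamma'|}2^{-\kappa n}.\tag{3.5}
$$
Take $\gamma=\gamma'$ and subtract (3.5) at consecutive grid points. We obtain $|\Delta_jG_\gamma|\le CB^{|\gamma|}2^{-\kappa n/2}$. By dyadic chaining, the functions $B^{-|\gamma|}G_\gamma$ are bounded and $\frac\kappa2$-Hölder, uniformly in $\gamma$.

We use one interpolation bound. If $G$ is $\frac\kappa2$-Hölder with constant $C$ and its primitive is bounded by $\eta\le1$, then
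$$\sup|G|\le C\eta^{\kappa/4}.\tag{3.6}$$
This follows by averaging $G$ over intervals of length $\eta^{1/2}$.

Now set
$$e_k=\max_{1\le|\gamma|\le2^k}B^{-|\gamma|}\sup|G_\gamma-\tilde G_\gamma|.$$
These numbers are uniformly bounded, and (3.6) gives $e_0\le C\delta^{\kappa/4}$.

Any $\gamma$ with $2\le|\gamma|\le2^{k+1}$ is a sum of two nonzero multi-indices of length at most $2^k$. The sum $V_n$ has at most $C2^n$ nonzero terms. So by (3.5), the primitive of $B^{-|\gamma|}(G_\gamma-\tilde G_\gamma)$ is at most $C(2^ne_k+2^{-\kappa n})$.

Choose $2^{-n}$ comparable to $e_k^{1/2}$ and apply (3.6). With $p=\kappa^2/8$, we obtain $e_{k+1}\le Ce_k^p$, with $C$ independent of $k$. Therefore
$$e_k\le C\delta^{p^{k+1}}\quad\text{for all }k.\tag{3.7}$$

Normalize $\sup|\psi|+\operatorname{Lip}\psi=1$. Both measures are supported in $\{|y_1|\ge1/B\}$. From that set, extend $\psi/y_1^2$ to a $C$-Lipschitz function on $[-M,M]\times[-B,B]^2$. Let $P$ be its Bernstein polynomial of degree $N=2^{k-2}$ in each of the variables $x/M$, $y_1/B$, $y_2/B$.

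The approximation error is at most $CN^{-1/2}$, and the absolute values of the coefficients of $P$ sum to at most $C8^N$. Each monomial $x^jy^\gamma$ of $y_1^2P$ has $2\le|\gamma|\le2N+2\le2^k$, and
$$\int x^jy^\gamma\,d\nu=\int x^jG_\gamma\,dx.$$
It follows that
$$\Big|\int\psi\,d(\nu-\tilde\nu)\Big|\le C\big(N^{-1/2}+8^Ne_k\big).$$
Take the largest $k$ with $(2/p)^{k+1}\le\log1/\delta$. Then $e_k\le Ce^{-8N}$ by (3.7), and $16N\ge(\log1/\delta)^{\log2/\log(2/p)}$. This proves the lemma. ∎

### 3.3. Route and Timing

The clock lifts each edge path to an arc without self-intersections. Such an arc is determined, up to orientation, by its occupation measure. We need the following quantitative form, proved in Appendix A.

**Lemma 3.4.** *Let $\Gamma:[0,S]\to\mathbb R^2$ and $\tilde\Gamma:[0,\tilde S]\to\mathbb R^2$, with $S,\tilde S\in[1/C_0,C_0]$. Suppose both curves satisfy*
$$|s-s'|/C_0\le|\Gamma(s)-\Gamma(s')|\le C_0|s-s'|^{1/3}.$$
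*Suppose also that, for all bounded Lipschitz $\psi$,*
$$\Big|\int_0^S\psi(\Gamma)\,ds-\int_0^{\tilde S}\psi(\tilde\Gamma)\,ds\Big|\le\eta^4\big(\sup|\psi|+\operatorname{Lip}\psi\big),$$
*where $\eta$ is small in terms of $C_0$. Then $|S-\tilde S|\le\eta^4$. After possibly replacing $\tilde\Gamma(s)$ by $\tilde\Gamma(\tilde S-s)$, we have $|\Gamma-\tilde\Gamma|\le C(C_0)\,\eta^{1/9}$ on $[0,\min(S,\tilde S)]$.*

*Proof of Theorem 2.3.* We may assume that $\delta$ is small.

*Route.* Fix one edge and omit its sign. Define
$$A(t)=\int_t^0F_1(s,X_s)\,ds,\qquad S=A(-T),\qquad \Gamma(A(t))=\big(X_t,\ m(t,X_t)\big).$$
The map $A$ is bi-Lipschitz. The upper bound on $\Gamma$ required in Lemma 3.4 follows from (R1) and Lemma 3.1. The lower bound follows from
$$|t-t'|/C\le|m(t,X_t)-m(t',X_t)|\le|m(t,X_t)-m(t',X_{t'})|+C|X_t-X_{t'}|.$$

By (3.3), in case (a) the edge $\pm$ satisfies
$$\int_0^S\psi(\Gamma)\,ds=\int\mathbf 1[\mp y_1>0]\;|y_1|\;\psi(x,y_2/y_1)\,d\nu.$$
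In case (b), replace $y_2/y_1$ by $v|y_1|$. The integrand is Lipschitz on $\{|y_1|\ge1/B,\ |y_i|\le B\}$, which contains both supports. So Lemma 3.3 gives the hypothesis of Lemma 3.4 with $\eta^4=C(\log1/\delta)^{-c_0}$. Put $\varrho=\delta+\eta^{1/9}$.

We next exclude the reversed orientation. The value $m(0,x)$ is a fixed Lipschitz function of the data at $x$, so $|m(0,x)-\tilde m(0,x)|\le C\delta$. If the orientation were reversed, then $|\Gamma(0)-\tilde\Gamma(\tilde S)|\le C\varrho$. At $x=\tilde X_{-\tilde T}$ this would give
$$|\tilde m(0,x)-\tilde m(-\tilde T,x)|\le C\varrho,$$
contradicting (3.1) and $\tilde T\ge1/M$. Thus $|S-\tilde S|\le C\varrho$ and $|\Gamma-\tilde\Gamma|\le C\varrho$ for each edge.

*Timing.* Assume $\tilde T\le T$. For each edge, define $\vartheta_\pm$ by $\tilde A^\pm(\vartheta_\pm(t))=A^\pm(t)$. This is possible on $[-T+C_1\varrho,0]$ for a suitable constant $C_1$. There,
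$$
|\tilde X^\pm_{\vartheta_\pm(t)}-X^\pm_t|\le C\varrho,\qquad
\vartheta_\pm'(t)=\frac{F_1(t,X^\pm_t)}{\tilde F_1\big(\vartheta_\pm(t),\tilde X^\pm_{\vartheta_\pm(t)}\big)}.\tag{3.8}
$$
Let $T_1=\min(T-C_1\varrho,\tilde T)$. For $t\in[-T_1,0]$, put
$$E(t)=\sum_\pm\int_t^0|\vartheta_\pm'-1|\,ds,$$
so that $|\vartheta_\pm(t)-t|\le E(t)$.

For either edge, a change of variables gives
$$\Big|\int_t^0\mathbf 1[x\le\tilde X_s]\,ds-\int_t^0\mathbf 1[x\le\tilde X_{\vartheta(s)}]\,ds\Big|\le2E(t).$$
Replacing $\tilde X_{\vartheta(s)}$ by $X_s$ costs at most the time that $X$ spends within $C\varrho$ of $x$, which is at most $C\varrho$. Hence $|O-\tilde O|(t,x)\le C(\varrho+E(t))$ for all $x$. By (3.2), the same bound holds for $|F_1-\tilde F_1|(t,x)$.

Using (3.8) and the Lipschitz continuity of $\tilde F_1$, we find
$$|\vartheta_\pm'(t)-1|\le C\big(\varrho+E(t)\big).$$
Gronwall's inequality gives $E\le C\varrho$. Therefore $|X^\pm_t-\tilde X^\pm_t|\le C\varrho^{1/3}$ on $[-T_1,0]$. Since $T_1\ge\tilde T-C_1\varrho$, Hölder continuity extends this bound to $[-\tilde T,0]$.

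It remains to compare the durations. If $T_1=T-C_1\varrho$, then $T-\tilde T\le C_1\varrho$. Otherwise $T_1=\tilde T$, and
$$A(-\tilde T)=\tilde A(\vartheta(-\tilde T))\ge\tilde S-C\varrho\ge S-C\varrho.$$
As $F_1\ge1/C$, this again gives $T-\tilde T\le C\varrho$. ∎

### 3.4. Ambiguous Snapshots

Without roughness, three sweeps of an edge already defeat both plasticity variables.

**Proposition 3.5.** *Assume (2.3). Consider a history from rest with $C^\infty$ edges. Suppose the right edge meets each point of a compact interval $J$ exactly three times, at interior times and with nonzero velocity, and the left edge never meets $J$. Then an infinite-dimensional family of histories from rest, with $C^\infty$ edges and the same duration, has the same snapshot.*

*Proof.* Let $t_1(x)<t_2(x)<t_3(x)$ be the crossing times. Then $z(x,0)$ is a smooth function of $(t_1,t_2,t_3)$, with partial derivatives $\pm F(t_i,x)$. The formula for $\partial_tm$ in Lemma 3.1 does not use roughness, so $F(t_1,x)$ and $F(t_2,x)$ are linearly independent.

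Replace $t_3$ by $t_3+\phi$, where $\phi$ is smooth, $C^1$-small and supported in the interior of $J$. By the implicit function theorem, there are smooth $C^1$-small changes of $t_1$ and $t_2$, supported in $\operatorname{supp}\phi$, that restore $z(\cdot,0)$. The new crossing times are still ordered and have nonzero derivatives in $x$, so they define a smooth right edge. ∎

Among rough histories with unknown diffusivity, facilitation alone cannot distinguish a route from its reverse.

**Proposition 3.6.** *Consider a rough history from rest with $\max X^-<\min X^+$. There is a rough history from rest with the same $T$, the same left edge and the same $q(\cdot,0)$, whose right edge runs along the route of $X^+$ backwards. In particular, $\tilde X^+_0=X^+_{-T}$ and $\tilde X^+_{-T}=X^+_0$.*

*Proof.* Fix $x_*$ between the ranges of the two edges. Sites $x\le x_*$ will be unaffected, so we work on $x\ge x_*$. For $s\in[-T,0]$, put
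$$\xi(s)=X^+_{-T-s},\qquad \omega(s)=F_1(-T-s,\xi(s)).$$
Let $\lambda(s,x)\ge0$ be the density of the image under $\xi$ of the measure $\omega(s')\,ds'$ on $[-T,s]$. By Lemma 3.2, $\partial_xq(x,0)=-\lambda(0,x)$.

We seek an increasing $\vartheta$ with $\vartheta(0)=0$. Given $\vartheta$, set $\tilde X^+_{\vartheta(s)}=\xi(s)$, and solve the equation for $\tilde q$ backwards from $q(\cdot,0)$. We require
$$\vartheta'(s)=\omega(s)\big/\tilde F_1(\vartheta(s),\xi(s)).\tag{3.9}$$
By (3.2), the denominator is a locally Lipschitz function of $\vartheta'\in L^1(s,0)$. Thus (3.9) is a Volterra equation. It has a continuous positive solution near $s=0$, which continues backwards as long as the denominator stays bounded away from zero.

Formula (3.4) needs only a Lipschitz starting profile and a bounded occupation density. Apply it on $[\vartheta(s),0]$ and use (3.9). For almost every $x$,
$$\tilde\Phi_{11}\,\partial_x\tilde q(x,\vartheta(s))=-\lambda(s,x)\le0.$$
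So $\tilde q(\cdot,\vartheta(s))$ is nonincreasing. It vanishes for large $x$. At the permanently active site $x_*$, it equals
$$Q\big(1-e^{-a(1+\beta)(\vartheta(s)+T)}\big).$$
Hence $\vartheta(s)\ge-T$ and $0\le\tilde q\le Q$. This bounds $\tilde F_1$ below, so the solution extends to $s=-T$. There $\lambda=0$, which forces $\tilde q=0$ and $\vartheta(-T)=-T$.

Finally, $\vartheta'$ is positive and $\frac13$-Hölder by (3.9). Put $\tilde v^+_{\vartheta(s)}=v^+_{-T-s}/\vartheta'(s)$. Each function $\tilde\ell_Y$ then equals $\ell_{Y'}$ for a reparametrized weight $Y'$ of comparable norm. So the new history is rough. ∎

We do not claim that the reversed edge is an Itô process. Proposition 3.6 shows that the second variable cannot be dropped from Theorem 2.3(a).

## 4. Roughness of stochastic bump motion

### 4.1. Interface equations

The kernels in (2.1) have a corner, so $u$ need not be $C^2$ in space. We therefore derive the edge equations directly.

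**Lemma 4.1.** *The edges of a regular bump are Itô edges up to $\zeta$, with*
$$v^\pm_t=\frac{\epsilon\,\varsigma(\theta)^2\,\mathcal C(0)}{\tau^2\,\partial_xu(X^\pm_t,t)^2}.$$

*Proof.* The first two derivatives of each kernel are finite measures. So the total input $\mathcal W=\mathcal W_{ne}-\mathcal W_{ni}$ has bounded first and second derivatives in $x$.

On the component of $\{\varsigma>0\}$ containing $\theta$, define $\Lambda$ by $\Lambda'=\tau/(\sqrt\epsilon\,\varsigma)$, and put $y=\Lambda(u)$. By (B3) and compactness, $y(x,s)$ is defined for all $s\le t$ whenever $(x,t)$ is near the graph of an edge.

Itô's formula shows that $y-Z$ solves a random ordinary differential equation
$$\partial_t(y-Z)=\mathcal B(y,\mathcal W),$$
with $\mathcal B$ smooth. This holds for all such $x$ simultaneously, by continuity. Dependence on the parameter $x$ then shows that $y-Z$ and $\partial_x(y-Z)$ are Lipschitz in $(x,t)$ near the graphs. By (B4), $\mathcal G_t=\partial_xy(X_t,t)$ is continuous and nonzero for either edge $X$.

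For nearby times $s<t$, put
$$\xi=Z(X_s,t)-Z(X_s,s),\qquad \xi'=\partial_xZ(X_s,t)-\partial_xZ(X_s,s).$$
Expanding the identity $y(X_t,t)=y(X_s,s)$ gives, with random constants,
$$0=\big(\mathcal G_s+\xi'\big)(X_t-X_s)+\xi+O\big((X_t-X_s)^2+t-s\big).$$
It follows that $|X_t-X_s|=O(|\xi|+t-s)$, and then that
$$X_t-X_s=-\xi/\mathcal G_s+O(\xi^2+\xi'^2+t-s).$$

Sum this over partitions whose mesh tends to zero. The first terms converge in probability to an increment of
$$\mathcal N_t=-\int_{-T}^t\mathcal G_s^{-1}Z(X_s,ds),$$
a continuous local martingale with bracket $\mathcal C(0)\int\mathcal G_s^{-2}ds$ [11, Chapter 3]. By stationarity of $Z$, the sums of $\xi^2$ and $\xi'^2$ converge to constant multiples of the elapsed time. Hence $X-\mathcal N$ is pathwise Lipschitz, so the drift is pathwise bounded.

In particular, $X$ is $\frac13$-Hölder. The field $\partial_xZ$ is locally Lipschitz in space and $\frac13$-Hölder in time. So $\mathcal G$ and $v=\mathcal C(0)/\mathcal G^2$ are $\frac13$-Hölder as well. ∎

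### 4.2. Spatial quadratic variation for all weights

The weights (3.3) depend on the future, so they cannot be used as integrands in Itô integrals. We instead prove estimates for indicators of dyadic time intervals and extend them pathwise.

*Proof of Theorem 2.4.* By stopping, we may assume that
$$|X^\pm|,|\mu^\pm|\le K,\qquad 1/K\le v^\pm\le K,\qquad X^+-X^-\ge1/K$$
up to a stopping time, after which both edges are constant. It suffices to prove roughness on the event that they are not stopped before time $0$, and then let $K\to\infty$. In this proof, $C$ is deterministic and $C_\omega$ is random and almost surely finite. Neither depends on $n$ or $Y$.

Each edge has a local time $L^\pm(t,x)$ that is continuous in $t$ and càdlàg in $x$, with jumps $2\int\mathbf 1[X^\pm=x]\,\mu^\pm dt$ [15, Theorem VI.1.7]. These jumps vanish because $|\mu^\pm|\,dt\le K^2d\langle\mathcal N^\pm\rangle$, and the local times are jointly continuous. The occupation formula gives (R2), with
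$$\ell_Y(x)=\sum_\pm\int Y^\pm_t\,L^\pm(dt,x).$$
The edges are almost surely $\frac5{12}$-Hölder, which gives (R1). By Tanaka's formula and the Burkholder–Davis–Gundy (BDG) inequality, all moments of $L^\pm(0,x)$ are bounded uniformly in $x$. It remains to prove (R3).

*Step 1: one time interval.* Put $h=2^{-n}$ and $J_j=(jh,(j+1)h]$. Let $\mathcal D_l$ be the partition of $[-T,0]$ into $2^l$ equal intervals. For an edge $e\in\{-,+\}$ and a time interval $I$, let $D^e_I(j)$ be the increment $\Delta_j$ of the local time accumulated during $I$. Write $|\cdot|_2$ for the $\ell^2$ norm in $j$.

Tanaka's formula gives $D_I^e=2\mathcal N^e_I+\mathcal E^e_I$, where
$$
\mathcal N^e_I(j)=\int_I\mathbf 1_{J_j}(X^e)\,d\mathcal N^e,\qquad
\mathcal E^e_I(j)=2\int_I\mathbf 1_{J_j}(X^e)\,\mu^e\,dt-2\big[\phi_j(X^e)\big]_I.
$$
Here $\phi_j(x)=(x-jh)^+-(x-(j+1)h)^+$, and $[\,\cdot\,]_I$ denotes the increment over $I$.

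Each $|\mathcal E_I^e(j)|$ is at most $C_\omega h$, and at most $C/h$ of them are nonzero. Thus
$$|\mathcal E^e_I|_2\le C_\omega h^{1/2}.\tag{4.1}$$
We also have $\sum_j|\mathcal E^e_I(j)|\le2K|I|+2|[X^e]_I|$ and $\mathbb E|\mathcal N^e_I|_2^2\le K|I|$. Hence $\mathbb E|D^e_I|_2^2\le C|I|$. Summing these expectations with weights $(1+n)^{-2}(1+l)^{-2}$ shows that, almost surely,
$$\sum_{I\in\mathcal D_l}|D^e_I|_2^2\le C_\omega(1+n)^2(1+l)^2\quad\text{for all }n,l.\tag{4.2}$$

*Step 2: step weights.* Put $k=\lfloor n/10\rfloor$ and take $h<1/K$. Let $I,I'\in\mathcal D_k$. If $(I,e)\ne(I',e')$, the martingales defining $\mathcal N^e_I(j)$ and $\mathcal N^{e'}_{I'}(j)$ have zero covariation. Indeed, either the time intervals do not overlap, or the edges are different and never lie in $J_j$ at the same time.

Integration by parts therefore gives
$$
\sum_{j\le i}\mathcal N^e_I(j)\,\mathcal N^{e'}_{I'}(j)=\mathbf 1[(I,e)=(I',e')]\int_I\mathbf 1[X^e\le(i+1)h]\,v^e\,dt+\mathcal M.\tag{4.3}
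$$
The term $\mathcal M$ is a sum of two stochastic integrals against $\mathcal N^e$ and $\mathcal N^{e'}$. An edge occupies only one cell at a time. So both integrands are bounded by the largest running supremum $\Xi$ of the martingales in (4.3).

The bracket of each of those martingales is at most $\int_{J_j}L^\pm(0,x)\,dx$. By BDG and Jensen's inequality,
$$\mathbb E\,\mathcal M^{20}\le C\,\mathbb E\,\Xi^{20}\le Ch^{-1}h^{10}.$$
Thus $\mathbb P(|\mathcal M|>h^{1/4})\le Ch^4$. There are at most $Ch^{-2}$ relevant choices of $(i,I,e,I',e')$. By Borel–Cantelli, $|\mathcal M|\le C_\omega h^{1/4}$ for all of them and all $n$.

Now let $\|Y\|\le1$, and let $Y^{(l)}$ be obtained by freezing $Y$ at the left endpoints of the intervals in $\mathcal D_l$. The diagonal case of (4.3) shows that $|\mathcal N^e_I|_2\le C_\omega$. Combining (4.1) and (4.3), we obtain
$$
\Big|V_n(\ell_{Y^{(k)}},\ell_{Y^{(k)}})(x)-4\int_{-\infty}^x\ell_{Y^2}\Big|\le C_\omega\big(4^kh^{1/4}+2^{-k/3}\big)\le C_\omega2^{-n/30}.\tag{4.4}
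$$
The finitely many $n$ with $h\ge1/K$ are absorbed into $C_\omega$.

*Step 3: Hölder weights.* We have
$$\Delta_j\big(\ell_{Y^{(l+1)}}-\ell_{Y^{(l)}}\big)=\sum_e\sum_{I\in\mathcal D_{l+1}}c^e_ID^e_I(j),\qquad |c_I^e|\le C2^{-l/3}.$$
A term is nonzero only if $X^e$ visits an endpoint of $J_j$ during $I$. In that case $X^e$ stays within $C_\omega2^{-5l/12}$ of that endpoint throughout $I$.

The total time spent so near the two endpoints is at most $C_\omega2^{-5l/12}$. So for each $j$, at most $C_\omega2^{7l/12}$ terms are nonzero. By Cauchy–Schwarz and (4.2),
$$\big|\Delta(\ell_{Y^{(l+1)}}-\ell_{Y^{(l)}})\big|_2^2\le C_\omega2^{7l/12}\,2^{-2l/3}(1+n)^2(1+l)^2.$$
Take square roots and sum over $l\ge k$:
$$|\Delta(\ell_Y-\ell_{Y^{(k)}})|_2\le C_\omega(1+n)^22^{-n/240}.$$
Together with (4.4), this proves (R3) with $\kappa=1/250$. The exceptional null set does not depend on $Y$. ∎

*Proof of Theorem 2.1.* By Lemma 4.1 and Theorem 2.4, the true history is almost surely $M_0$-rough on $\{\zeta=0\}$, for some random integer $M_0$. By Theorem 2.3(a), all rough histories with its snapshot have the same duration and edges. This defines the map in part 1.

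For part 2, choose the least integer $M$ for which some $M$-rough history fits every sample to within $\delta$, and return any such history. Then $M\le M_0$, so the returned history is also $M_0$-rough. Both snapshots are Lipschitz by Lemma 3.1, so they differ by at most $C(M_0)\delta$ everywhere. Theorem 2.3(a) gives the bound. ∎

## 5. Discussion

Wandering is the source of error in bump attractor models of memory, and it blurs the synaptic trace. In the setting of Theorem 2.1, it also makes the trace invertible. The location at which the bump began the trial is still determined by the synapses after the bump has drifted away, however weak the noise. Smooth motion can leave an ambiguous record (Proposition 3.5).

The two forms of plasticity have a joint role. One fading variable confounds the age of a visit with the diffusivity of the edge at that visit (Proposition 3.6). Two variables with suitably different kinetics separate these quantities. In photography, a blurred image leaves the direction of motion ambiguous [8], and shutter modulation is used to make deblurring better conditioned [14]. Here the decay of the synaptic variables acts as the shutter, and noise supplies the fine structure that the inversion reads.

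The theorems concern the information present in the synapses, and they do not propose a neural readout. Our exponent $c$ is very small, and we have not shown that a logarithmic rate is optimal. The proof uses the Heaviside nonlinearity and a single bump with nondegenerate edges. It also needs a smooth initial profile. This includes rested synapses but excludes the stepped stationary profile used to initialize the simulations in [5], whose jumps break the arc of section 3.3. Finally, (2.3) is a sufficient condition, and we do not know whether inversion can fail for ratios inside the excluded interval.

## Appendix A. Comparing arcs

We prove Lemma 3.4. Constants depend only on $C_0$. Taking $\psi=1$ gives $|S-\tilde S|\le\eta^4$.

Next let $\psi$ be the distance to the image of $\Gamma$, truncated at $1$. If $\psi(\tilde\Gamma(s))=\rho$, then $\psi\circ\tilde\Gamma\ge\rho/2$ on an interval of length $\rho^3/C$. So $\rho^4\le C\eta^4$, and every point of $\tilde\Gamma$ lies within $C\eta$ of the image of $\Gamma$.

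Extend $\Gamma^{-1}$ to a $C_0$-Lipschitz map $\Theta:\mathbb R^2\to[0,S]$, and put $\varphi=\Theta\circ\tilde\Gamma$. Then $\varphi$ is continuous, and
$$|\tilde\Gamma(s)-\Gamma(\varphi(s))|\le C\eta^{1/3}.\tag{A.1}$$
By the lower bound on $\tilde\Gamma$, there is $\eta_1=C\eta^{1/3}$ such that
$$\varphi(s)=\varphi(s')\quad\Longrightarrow\quad|s-s'|\le\eta_1.\tag{A.2}$$
Testing with piecewise linear functions of $\Theta$ of slope $\eta^{-2}$ gives
$$\big|\operatorname{Leb}\{\varphi\le\sigma\}-\sigma\big|\le C\eta^2\qquad(0\le\sigma\le S).\tag{A.3}$$
In particular, $\varphi$ is not constant.

Let $\varphi$ attain its minimum at $s_0$ and its maximum at $s_1$. Reversing $\tilde\Gamma$ if necessary, assume $s_0<s_1$. The value $\varphi(0)$ is attained on $[s_0,s_1]$, so $s_0\le\eta_1$ by (A.2).

Suppose $\varphi(s')\ge\varphi(s)$. Then the value $\varphi(s)$ is attained between $s_0$ and $s'$, so (A.2) gives $s\le s'+2\eta_1$. Using this implication in both directions, we find
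$$[0,s-2\eta_1)\subset\{\varphi\le\varphi(s)\}\subset[0,s+2\eta_1].$$
By (A.3), $|\varphi(s)-s|\le C\eta^{1/3}$. Combining this with (A.1) and the Hölder bound on $\Gamma$ yields $|\tilde\Gamma(s)-\Gamma(s)|\le C\eta^{1/9}$ for $s\le\min(S,\tilde S)$. ∎
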